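# Transformed $l_1$ Minimization without Incoherence: Exact and Stable Recovery for Every Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Xin proved that the transformed $l_1$ (TL1) penalty recovers sparse signals exactly and stably, once the data are normalized, under a restricted isometry property (RIP) that depends on the TL1 parameter $a$. We prove a recovery theorem that contains theirs, holds for all $a>0$ without normalization, and applies to arbitrarily coherent matrices. For the random over-sampled discrete cosine transform (DCT) matrix with factor $F$, we show that $O(s\log^4(2s)\log(2s+N/F))$ rows suffice to recover every $s$-sparse signal with separation $5F$, whatever its signs and amplitudes. At small noise, the Euclidean error bound for TL1 is independent of $F$, whereas $l_1$ minimization loses a factor of order $F$. The main tool is a dual certificate formed as a product of two interpolants.

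**Keywords:** transformed $l_1$ penalty, exact and stable recovery, coherent matrices, over-sampled DCT, dual certificates.

## 1. Introduction

Compressed sensing seeks a vector $x\in\mathbb R^N$ with at most $s$ nonzero entries from $M\ll N$ measurements $y=Ax+\epsilon$, where $\|\epsilon\|_2\le\tau$. One usually minimizes a continuous substitute for the number of nonzero entries. The convex substitute is the $l_1$ norm. The TL1 penalty
$$P_a(z)=\sum_i\frac{(a+1)|z_i|}{a+|z_i|},\qquad a>0,$$
passes from $l_0$ to $l_1$ as $a$ increases, and leads to the model
$$\min_z P_a(z)\quad\text{s.t.}\quad\|Az-y\|_2\le\tau.\tag{1.1}$$

Let $\delta_k$ be the least number such that $\big|\|Au\|_2^2-\|u\|_2^2\big|\le\delta_k\|u\|_2^2$ for all $k$-sparse $u$. Zhang and Xin [1, Section 2.1] proved exact and stable recovery when
$$\delta_R+b\,\delta_{R+s}<b-1,\qquad b=\Big(\frac a{a+1}\Big)^2\frac Rs,\tag{1.2}$$
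provided the data are scaled down until some solution has $P_a\le1$. A further RIP analysis is in [2]. The best bound of order $2s$ that we know for stable TL1 recovery is due to Li, Chen, Ge and Yang [3]. They keep the normalization and assume $\delta_{2s}<\bar\delta(a)$, where $\bar\delta(a)$ increases to the sharp $l_1$ constant $1/\sqrt2$ of Cai and Zhang [4] as $a\to\infty$.

The main experimental finding of [1], however, is that TL1 works on highly coherent matrices, where these conditions fail. For such matrices there is a well developed $l_1$ theory of separated signals [5, 6, 7, 8]. The non-convex results known to us are local [9], or require a penalty close enough to $l_0$, depending on the matrix and the signal [2, 10].

The $l_1$ theory does not transfer automatically. Recovery of *all* $s$-sparse vectors by $l_1$ implies the same for concave penalties [11, 12], but this is false for a prescribed support. If $\operatorname{Ker}A$ is spanned by $(1,1,3)$, then $l_1$ recovers every vector supported on $\{1,2\}$, while TL1 with $a<3$ prefers $(0,0,-3)$ to $(1,1,0)$. *We therefore ask for a TL1 guarantee that survives high coherence and holds for every $a$.*

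This paper gives such a guarantee. **It contains the exact and stable recovery theorems of [1], and it covers both families of coherent matrices tested there, with a number of rows that does not grow with the coherence.** To our knowledge, it is the first global recovery result for TL1 on over-sampled DCT matrices that is uniform in $a$, $F$ and the signal amplitudes.

Section 2 proves the general theorem. Section 3 treats correlated Gaussian and over-sampled DCT matrices. Section 4 compares TL1 with $l_1$ and with arbitrary decoders, and Section 5 concludes. The longer proofs are in the appendices.

## 2. TL1 and Product Certificates

We write $A_i$ for the columns of $A$ and $e_i$ for the coordinate vectors. The letter $C$ denotes absolute constants that may change from line to line. A vector $z$ is **admissible** if
$$\|Az-y\|_2\le\tau\quad\text{and}\quad P_a(z)\le P_a(x).$$
Every minimizer of (1.1) is admissible.

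Put $\Phi_\theta(z)=\sum_i\min(|z_i|,\theta)$. Differentiation in $|z_i|$ shows that
$$P_a(z)=\int_0^\infty\Phi_\theta(z)\,\frac{2a(a+1)}{(a+\theta)^3}\,d\theta.\tag{2.1}$$

**Definition 2.1** (Peak system). Let $\|\cdot\|_*$ be a seminorm on $\mathbb R^N$, and let $T$ be a set of $s\ge1$ indices. A peak system for $T$, with constant $L$ and margins $w_i\in(0,1]$ for $i\notin T$, is a linear map $c\mapsto q_c$ from $\mathbb R^T$ to $\mathbb R^N$ such that, for all $c,d,h$,
$$q_c(j)=c_j\ \ (j\in T),\qquad|q_c(i)|\le(1-w_i)\|c\|_\infty\ \ (i\notin T),\tag{2.2}$$
$$\Big|\sum_iq_c(i)q_d(i)h_i\Big|\le L\|c\|_\infty\|d\|_2\|h\|_*.\tag{2.3}$$
We set $w_i=0$ on $T$.

Extension by zero is a peak system with $L=1$ and margins $1$, for either $\|h\|_*=\|h\|_2$ or $\|h\|_*=\|h_T\|_2$. We call it the *trivial* system.

In the next two lemmas, $T$ has a peak system, $x$ is supported in $T$, and $\eta=\|z-x\|_*$. The first says that discarding $k$ entries of $z$, wherever they lie and however large they are, costs only $k$ entries of $x$.

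**Lemma 2.1.** For every $z$ and every set $K$ of $k\le s$ indices, there is $T'\subset T$ with $|T'|=s-k$ and
$$\|x_{T'}\|_1\le\sum_{i\notin K}(1-w_i)|z_i|+L\sqrt{s-k}\,\eta.$$

*Proof.* We begin with the vertex argument familiar from [13]. The polytope
$$\{c\in[-1,1]^T:\ q_c=0\text{ on }K\}$$
contains $0$ and is cut out of the cube by $k$ equations. Hence any vertex $c$ has at least $s-k$ coordinates equal to $\pm1$. Let $T'$ consist of $s-k$ of them.

Put $d_j=c_j\operatorname{sign}(x_j)$ on $T'$ and $d_j=0$ on $T\setminus T'$. The entrywise product $q=q_cq_d$ equals $\operatorname{sign}(x)$ on $T'$, vanishes on $K\cup(T\setminus T')$, and satisfies $|q(i)|\le1-w_i$. Therefore
$$\|x_{T'}\|_1=\langle q,x\rangle=\langle q,z\rangle-\langle q,z-x\rangle,$$
and (2.3) bounds the last term. ∎

**Lemma 2.2.** If $P_a(z)\le P_a(x)$, there is a set $K$ of $k\le s$ indices with
$$\sum_{i\notin K}w_i|z_i|\le L\sqrt{s-k}\,\eta.$$

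*Proof.* By (2.1), $\Phi_\theta(z)\le\Phi_\theta(x)$ for some $\theta>0$. Let $K=\{i:|z_i|>\theta\}$. Since $k\theta\le\Phi_\theta(z)\le s\theta$, we have $k\le s$. With $T'$ from Lemma 2.1,
$$k\theta+\|z_{K^c}\|_1=\Phi_\theta(z)\le\Phi_\theta(x)\le k\theta+\|x_{T'}\|_1.$$
Now insert the bound of Lemma 2.1. ∎

### 2.1 Exact and Stable Recovery

**Theorem 2.1** (Exact and Stable TL1 Recovery). Let $T$ have a peak system. Suppose there are a set $T^+\supset T$, an integer $R\ge s$ and numbers $\alpha,\beta>0$ such that

1. $\|Au\|_2\ge\alpha\|u\|_*$ whenever $u$ has at most $R$ nonzero entries outside $T^+$;
2. $\operatorname{dist}\big(A_i,\operatorname{span}\{A_j:j\in T^+\}\big)\le\beta w_i$ for all $i\notin T$;
3. $\alpha^2R>\beta^2L^2s$.

Then, for every $a>0$, every $x$ supported in $T$ and every admissible $z$,
$$\|z-x\|_*\le\frac{2\tau}{\sqrt{\alpha^2-\beta^2L^2s/R}}.$$
If $\tau=0$ and $\|\cdot\|_*$ is a norm, then $x$ is the unique minimizer of (1.1).

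*Proof.* We use Maurey's sampling argument, as in [14, 15]. Let $h=z-x$, so that $\|Ah\|_2\le2\tau$. Take $K$ from Lemma 2.2, and put $I=(T\cup K)^c$ and $\sigma=\sum_{i\in I}w_i|z_i|$. If $\sigma=0$, then $h$ is supported in $T\cup K$, and hypothesis 1 gives the result. Assume $\sigma>0$, which forces $k<s$.

By hypothesis 2, for each $i\in I$ there is $v_i$ with $v_i-e_i$ supported in $T^+$ and $\|Av_i\|_2\le\beta w_i$. Then $h=h_0+\sum_{i\in I}z_iv_i$, with $h_0$ supported in $T^+\cup K$.

Let the random vector $Y$ equal $\sigma\operatorname{sign}(z_i)v_i/w_i$ with probability $w_i|z_i|/\sigma$, for $i\in I$. Let $u$ be $h_0$ plus the average of $R-k$ independent copies of $Y$. Then $\mathbb Eu=h$, $\|AY\|_2\le\beta\sigma$, and $u$ has at most $R$ nonzero entries outside $T^+$. By Jensen's inequality and Lemma 2.2,
$$\alpha^2\eta^2\le\alpha^2\,\mathbb E\|u\|_*^2\le\mathbb E\|Au\|_2^2\le\|Ah\|_2^2+\frac{\beta^2\sigma^2}{R-k}\le4\tau^2+\beta^2L^2\frac{s-k}{R-k}\,\eta^2.$$
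Finally, $(s-k)/(R-k)\le s/R$. ∎

**Remark 2.1.** Take the trivial system, the Euclidean norm, $T^+=T$, $\alpha^2=1-\delta_{R+s}$ and $\beta^2=1+\delta_1$. Hypothesis 3 becomes
$$\delta_1+\frac Rs\,\delta_{R+s}<\frac Rs-1.$$
This follows from (1.2) and does not involve $a$. Thus Theorem 2.1 contains both recovery theorems of [1] and removes their normalization.

**Remark 2.2.** For comparison with [3], we note that Lemma 2.2 also fits the argument of Cai and Zhang [4]. Suppose that $R\ge s$ and
$$\delta:=\delta_{R+s}<1/\lambda,\qquad\lambda=\sqrt{1+s/R}.\tag{2.4}$$
This follows from (1.2), which forces $\delta<1-s/R$. With $R=s$, it also follows from the condition of [3].

Apply Lemma 2.2 to the trivial system, with $h=z-x$ and $\eta=\|h_T\|_2$. Put $\nu=\sqrt{s-k}\,\eta/(R-k)$, or $\nu=0$ if $k=s$. Let $h_0$ be the restriction of $h$ to $T\cup K$ and to the $j$ other indices where $|h_i|>\nu$. On the remaining coordinates, $h-h_0$ lies in the polytope $\|u\|_\infty\le\nu$, $\|u\|_1\le(R-k-j)\nu$.

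Each vertex $u$ of this polytope is $(R-k-j)$-sparse and satisfies $\|h_0+u\|_2\le\lambda\|h_0\|_2$. Hence $\langle Ah_0,A(h_0+u)\rangle\ge(1-\delta\lambda)\|h_0\|_2^2$. Averaging over vertices gives, for every $a$,
$$\|z-x\|_2\le\lambda\|h_0\|_2\le\frac{2\lambda\sqrt{1+\delta}}{1-\delta\lambda}\,\tau.$$

## 3. Recovery with Coherent Matrices

### 3.1 Gaussian Matrices

Let $A$ have independent $\mathcal N(0,\Sigma/M)$ rows, where $\Sigma=(1-r)I+r\mathbf 1\mathbf 1^t$ and $0\le r<1$.

**Theorem 3.1** (Correlated Gaussian Matrices). If $M\ge Cs\log(eN/s)$, then with probability at least $1-e^{-M/C}$,
$$\|z-x\|_2\le\frac{6\tau}{\sqrt{1-r}}$$
for all $a>0$, all $s$-sparse $x$ and all admissible $z$.

*Proof.* For an $M\times k$ standard Gaussian matrix, each of the bounds $\sigma_{\min}\ge\sqrt M-\sqrt k-t$ and $\sigma_{\max}\le\sqrt M+\sqrt k+t$ fails with probability at most $e^{-t^2/2}$ [16]. We have $\Sigma\succeq(1-r)I$, and the entries of $A_i-A_j$ have variance $2(1-r)/M$. A union bound therefore gives
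$$\|Au\|_2^2\ge\tfrac14(1-r)\|u\|_2^2\ \text{ for all }65s\text{-sparse }u,\qquad\|A_i-A_j\|_2^2\le8(1-r)\ \text{ for all }i,j.$$
Apply Theorem 2.1 with the trivial system, $T^+=T$, $R=64s$, $\alpha^2=(1-r)/4$ and $\beta^2=8(1-r)$. ∎

### 3.2 Over-sampled DCT

For $F\ge1$, the over-sampled DCT matrix used in [1] has columns
$$A_j=\frac1{\sqrt M}\cos\frac{2\pi\omega(j-1)}F,\qquad\omega\text{ uniform on }(0,1)^M.\tag{3.1}$$

Call $T$ **separated** if $|j-l|\ge5F$ for distinct $j,l\in T$, and $j-1\ge5F/2$ for $j\in T$. The second requirement separates each spike from its mirror image, which the cosine cannot distinguish from it.

A small spike can be moved by one grid point with almost no effect on the data. In the spirit of [6], we therefore first measure the error after low-pass filtering:
$$\|h\|_{\rm low}^2=\int_0^{4/5}\Big|\sum_jh_j\cos\frac{2\pi\omega(j-1)}F\Big|^2d\omega.$$
This is a norm, because the cosines are linearly independent.

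**Theorem 3.2** (Recovery with Over-sampled DCT). Let
$$M\ge Cs\log^4(2s)\log(2s+N/F).$$
With probability at least $1-2\exp\big(-M/(Cs\log^2(2s))\big)$, the following holds. For all $a>0$, all $s$-sparse $x$ with separated support and all admissible $z$,
$$\|z-x\|_{\rm low}\le C\tau.$$
In particular, when $\tau=0$, every such $x$ is the unique minimizer of (1.1).

The proof is in Appendices A and B. Spikes that stand above the noise are also recovered in the Euclidean norm, as shown in Appendix C.

**Theorem 3.3** (Euclidean Stability). There is an absolute constant $C_0$ with the following property. On the event of Theorem 3.2, suppose also that the nonzero entries of $x$ have modulus at least $\mu$. Put $\Lambda=1+a\sqrt s/\mu$. Then every admissible $z$ satisfies
$$\|z-x\|_2\le\begin{cases}CF\Lambda\tau&\text{if }C_0\Lambda\tau\le\mu,\\[2pt]C\Lambda\tau&\text{if }C_0F\Lambda\tau\le\mu.\end{cases}$$

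**Remark 3.1.** The RIP conditions above cannot give these results. If $F\ge7$, $R\ge s\ge2$ and $R+s\le N$, then no multiple of (3.1) satisfies (2.4), however large $M$ is.

Indeed, let $u$ hold the coefficients of the finite difference of order $n=R+s-1$. Then $\|Au\|_2\le(2\pi/F)^n\le1=\|A_1\|_2$, while $\|u\|_2^2=\binom{2n}n\ge2(R+s)$. Hence $(1+\delta)/(1-\delta)\ge2(R+s)$. But (2.4) implies $(1+\delta)/(1-\delta)<4(R+s)/s$.

**Remark 3.2.** Any nonzero, continuous, nondecreasing concave function on $[0,\infty)$ that vanishes at $0$ is a positive mixture of the functions $\min(\cdot,\theta)$, $0<\theta\le\infty$. Lemma 2.2 uses nothing else about the penalty (take $K=\emptyset$ when $\theta=\infty$). So Theorems 2.1, 3.1 and 3.2 also hold, with the same constants, for $l_p$ with $0<p\le1$, capped $l_1$, MCP, SCAD and PiE.

## 4. Comparison with $l_1$ and Other Decoders

It is known that $l_1$ methods spread a spike over adjacent points of a fine grid [17]. The next result shows what this costs.

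**Theorem 4.1** (Lower Bounds). Let $A$ be any realization of (3.1). Let $5F/2+1\le j<N$, $\tau>0$ and $\mu_0=F\tau/\pi$. Each statement below holds for a suitable noise of norm at most $\tau$.

1. Every decoder has Euclidean error at least $\tau$ on one of $\mu e_j$ and $(\mu+2\tau)e_j$, for any $\mu>0$.
2. Every decoder has error at least $\mu_0/\sqrt2$ on one of $\mu_0e_j$ and $\mu_0e_{j+1}$.
3. For every $\mu\ge\mu_0$, some solution of $\min\{\|z\|_1:\|Az-y\|_2\le\tau\}$ has error at least $\mu_0/\sqrt2$ on one of $\mu e_j$ and $\mu e_{j+1}$.

*Proof.* We have $\|A_j\|_2\le1$ and $\|A_j-A_{j+1}\|_2\le2\pi/F$. So the two signals in statement 1 are both consistent with the data $(\mu+\tau)A_j$. Those in statement 2 are both consistent with $y'=\mu_0(A_j+A_{j+1})/2$. The triangle inequality proves both statements.

For statement 3, let $S$ be the convex set of $l_1$ solutions for $y'$. For $l\in\{j,j+1\}$, let $B_l$ be the open ball of radius $\mu_0/\sqrt2$ about $\mu_0e_l$. The data $y_l=y'+(\mu-\mu_0)A_l$ are consistent with $\mu e_l$.

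Translation by $(\mu-\mu_0)e_l$ maps the feasible set for $y'$ onto that for $y_l$. On the half-space $\{z_l>0\}\supset\overline B_l$, it adds a constant to the $l_1$ norm. Local solutions of a convex problem are global, so a point of $\overline B_l$ lies in $S$ exactly when its translate is a solution for $y_l$.

If statement 3 failed, $S$ would meet each $B_l$ and miss its boundary. By convexity, $S$ would then lie in both balls. They are disjoint, which is a contradiction. ∎

Thus $l_1$ amplifies the noise by a factor of order at least $F$, even for one arbitrarily large spike. For fixed $a$, $s$ and $\mu$ and small noise, the factor for TL1 is independent of $F$. When $a\le\mu/\sqrt s$, the second bound of Theorem 3.3 is optimal among all decoders up to a constant. So is the first, once $F\tau\ge\pi\mu$.

## 5. Concluding Remarks

Exact and stable TL1 recovery requires neither normalization, nor a restriction on $a$, nor incoherence. On over-sampled DCT matrices, TL1 is provably less sensitive to small noise than $l_1$.

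The results concern exactly sparse signals and admissible points. They do not show that a particular non-convex algorithm reaches such a point. The separation $5F$ is not optimized, and we do not reach the value $2F$ used in most experiments of [1].

## Appendix A. Proof of Recovery with Over-sampled DCT (Theorem 3.2)

The following lemma is a real-line version of the interpolation scheme of Candès and Fernandez-Granda [5]. Let
$$\kappa_0(t)=\Big(\frac{\sin\pi t}{\pi t}\Big)^4,\qquad\kappa_1(t)=t\kappa_0(t).$$
We use the convention $\hat g(t)=\frac1{2\pi}\int g(\xi)e^{-it\xi}d\xi$. Both kernels have spectrum in $[-4\pi,4\pi]$.

**Lemma A.1.** Let $X\subset\mathbb R$ be finite, with mutual distances at least $1$. For $c,d\in\mathbb R^X$, there is a unique function
$$Q_{c,d}(t)=\sum_{p\in X}\big[u_p\kappa_0(t-p)+v_p\kappa_1(t-p)\big]$$
with values $c$ and derivatives $d$ on $X$. For $n=1,2,\infty$,
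$$\|u\|_n+\|v\|_n+\|Q_{c,d}\|_{L^n}+\|Q_{c,d}'\|_{L^n}\le C(\|c\|_n+\|d\|_n).\tag{A.1}$$
Moreover,
$$|Q_{c,0}(t)|\le\big(1-\min\{\operatorname{dist}(t,X)^2,\tfrac1{20}\}\big)\|c\|_\infty.\tag{A.2}$$

*Proof.* The first two derivatives of $\sin^4\pi t$ are bounded by $4.1$ and $39.5$. The product rule gives, for $|t|\ge1$,
$$|\kappa_0|,|\kappa_1|\le\pi^{-4}|t|^{-3},\qquad|\kappa_0'|\le8.1\,\pi^{-4}t^{-4},\qquad|\kappa_1'|\le7.1\,\pi^{-4}|t|^{-3}.$$
For $|t|\ge3/4$, it gives $|\kappa_0''|\le1.22\,t^{-4}$ and $|\kappa_1''|\le0.97\,|t|^{-3}$.

At the origin, $\kappa_0=\kappa_1'=1$ and $\kappa_0'=\kappa_1=0$. Put $S=\|u\|_n+\|v\|_n$. Summing the bounds over the other nodes and using Schur's test, we get
$$\|u-c\|_n\le0.025\,S,\qquad\|v-d\|_n\le0.18\,S.$$
So the square interpolation system is invertible, and $S\le1.26(\|c\|_n+\|d\|_n)$. The cubic decay of the kernels and their derivatives now gives (A.1).

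For (A.2), let $d=0$, $\|c\|_\infty=1$ and $Q=Q_{c,0}$. Then $\|u-c\|_\infty\le0.032$ and $\|v\|_\infty\le0.23$.

First suppose that $t$ is within $1/4$ of a node, which we translate to $0$. Let $G$ be the contribution of the other nodes. Their distances from the segment between $0$ and $t$ are at least $m-\frac14$ on one side and $m$ on the other, for $m=1,2,\dots$. The inverse fourth and third powers of these numbers sum to less than $4.4$ and $3.9$. On this segment, therefore,
$$|G''|\le1.032\cdot1.22\cdot4.4+0.23\cdot0.97\cdot3.9<7.$$
Since $G(0)=c_0-u_0$ and $G'(0)=-v_0$, Taylor's formula gives
$$\big|Q(t)-c_0\kappa_0(t)-(1-\kappa_0(t))(c_0-u_0-v_0t)\big|\le3.5\,t^2.$$
By Euler's product, $\kappa_0(t)\le e^{-2\pi^2t^2/3}\le1-5t^2$ for $|t|\le1/4$. Hence $1-|Q(t)|\ge(0.91\cdot5-3.5)t^2\ge t^2$.

Now suppose that $\operatorname{dist}(t,X)\ge1/4$. For the nearest node, $\kappa_0\le0.66$ and $|\kappa_1|\le0.24$. The $(m+1)$-th nearest node is at distance at least $m/2$, so the remaining values of $\kappa_0$ and $|\kappa_1|$ sum to at most $0.18$ and $0.1$. Thus $|Q(t)|\le1.032\cdot0.84+0.23\cdot0.34<0.95$. ∎

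*Proof of Theorem 3.2.* Put
$$t_i=\frac{i-1}{5F},\qquad f_h(\xi)=\sum_ih_i\cos(\xi t_i),\qquad\sigma_h=\sum_ih_i(\delta_{t_i}+\delta_{-t_i}),$$
where $\delta_t$ now denotes a point mass. With $\xi_m=10\pi\omega_m$,
$$\|Ah\|_2^2=\frac1M\sum_mf_h(\xi_m)^2,\qquad\|h\|_{\rm low}^2=\frac1{20\pi}\int_{-8\pi}^{8\pi}f_h^2.$$
If $g\in L^2$ has spectrum in $[-8\pi,8\pi]$, then Fourier inversion and Plancherel's theorem give
$$\Big|\int g\,d\sigma_h\Big|=2\Big|\int\hat gf_h\Big|\le C\|g\|_{L^2}\|h\|_{\rm low}.\tag{A.3}$$
The case $x=0$ is trivial. Otherwise let $T$ be the support of $x$, and put $X=\{\pm t_j:j\in T\}$. The points of $X$ have mutual distances at least $1$.

*The peak system.* Extend $c\in\mathbb R^T$ evenly to $X$, and put $q_c(i)=Q_{c,0}(t_i)$. By (A.2), condition (2.2) holds with $w_i=\min\{\operatorname{dist}(t_i,X)^2,1/20\}$.

By uniqueness, $Q_{c,0}$ is even. The product $Q_{c,0}Q_{d,0}$ has spectrum in $[-8\pi,8\pi]$ and $L^2$ norm at most $C\|c\|_\infty\|d\|_2$. So (A.3) gives (2.3) for $\|\cdot\|_{\rm low}$, with an absolute constant $L\ge1$.

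*Hypothesis 2.* Let $T^+=T\cup(T-1)$. Given $i\notin T$, let $j$ be the nearest index in $T$. Approximate $t\mapsto\cos(\xi_mt)$ by the affine function that agrees with it at $t_{j-1}$ and $t_j$. The error at $t_i$ is at most
$$\tfrac12(10\pi)^2|t_i-t_j|\,|t_i-t_{j-1}|\le1000\,|t_i-t_j|^2.$$
Since also $\|A_i\|_2\le1$, we may take $\beta=1000$.

*Hypotheses 1 and 3.* Let $R=\lceil8\beta^2L^2\rceil s$. Lemma B.2 below, with $k=2(R+2s)$ and $n=N/F$, gives hypothesis 1 with $\alpha=1/2$, for all $T$ at once. Then $\alpha^2-\beta^2L^2|T|/R\ge1/8$, and Theorem 2.1 applies. ∎

## Appendix B. A Sampling Inequality

Hypothesis 1 involves exponential sums whose frequencies may cluster. We prove the auxiliary estimate that is needed. The idea of windowing such a sum and locating its spectrum comes from [18]. The window is the classical iterated convolution of box functions [19, Section 1.3].

**Lemma B.1.** For each $k\ge2$, there are a number $D\le C\log^2k$ and an even function $\chi$, with $0\le\chi\le1$, equal to $1$ on $[-8\pi,8\pi]$ and to $0$ outside $[-10\pi,10\pi]$, such that the following holds. Let $f(\xi)=\sum_{u\in Z}c_ue^{iu\xi}$, with $Z\subset\mathbb R$ and $1\le|Z|\le k$. Then there is a set $B$ of measure at most $4Dk$, lying within distance $Dk$ of $Z$, such that
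$$\int_{B^c}|\widehat{\chi f}|\le\frac Ck\,\sup_{[-2,2]}|f|.$$

*Proof.* Put $p=\lceil7\log(2k)\rceil$, $H=1+\log(pk)$ and $D=2epH$. For $1\le j\le pk$, let $b_j=1/(jH)$, so that $\sum b_j\le1$. Let $\chi$ be the indicator of $[-9\pi,9\pi]$ convolved with the uniform probability densities on all the intervals $[-b_j,b_j]$. Then
$$\hat\chi(\zeta)=\frac{\sin9\pi\zeta}{\pi\zeta}\prod_j\frac{\sin b_j\zeta}{b_j\zeta}.$$
For $|\operatorname{Im}\zeta|\le1$, the $j$-th factor has modulus at most $e^{b_j}\min\{1,jH/|\zeta|\}$. Hence
$$|\hat\chi(\zeta)|\le C(mH/|\zeta|)^m\qquad(1\le m\le pk).\tag{B.1}$$

Let $B$ be the open set of those $t$ for which some interval $(t-jD,t+jD)$, with $j\ge1$ an integer, contains at least $j$ points of $Z$. It lies within $Dk$ of $Z$. Any compact subset of $B$ is covered by finitely many such intervals, with no point in more than two of them. So $|B|\le4Dk$.

Fix $t\notin B$. After modulating $f$, we may assume that $t=0$. The $j$-th nearest point of $Z$ then has modulus at least $jD$. Put $d=\operatorname{dist}(0,Z)$, and let $\Gamma$ be the boundary of the union of the unit discs centered on $Z$. Its length is at most $2\pi k$, and
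$$\widehat{\chi f}(0)=\frac1{2\pi i}\int_\Gamma\mathcal R(\zeta)\hat\chi(\zeta)\,d\zeta,\qquad\mathcal R(\zeta)=\sum_u\frac{c_u}{\zeta-u}.$$

Fix $\zeta\in\Gamma$, so that $|\zeta|\ge d/2\ge1$. Call $u\in Z$ *near* if $|u|\le2|\zeta|$. The number $\nu$ of near points satisfies $1\le\nu\le\min\{k,2|\zeta|/D\}$.

- For near $u$, put $\ell_u=1/(k|\zeta-u|)\le1/k$. Then $|\sin\ell_u(\zeta-u)|\ge1/(2k)$.
- For the other $u$, put $\ell_u=\pi/(2|\operatorname{Re}\zeta-u|)\le\pi/|u|$. Then $|\sin\ell_u(\zeta-u)|\ge1$.

We have $\sum\ell_u\le1+\pi(1+\log k)/D\le2$. It follows that
$$G(v):=\prod_u\frac{\sin\ell_u(v-u)}{\sin\ell_u(\zeta-u)}=\int e^{iv\xi}\,d\lambda(\xi)$$
for a measure $\lambda$ on $[-2,2]$ of total variation at most $(2k)^\nu$. Since $G(\zeta)=1$ and $G=0$ on $Z$,
$$\mathcal R(\zeta)=\sum_uc_u\frac{G(\zeta)-G(u)}{\zeta-u}=i\int\!\!\int_0^\xi e^{i\zeta(\xi-\xi')}f(\xi')\,d\xi'\,d\lambda(\xi).$$
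Therefore $|\mathcal R(\zeta)|\le2e^2(2k)^\nu\sup_{[-2,2]}|f|$.

Take $m=p\nu$ in (B.1). Since $mH/|\zeta|\le1/e$, we obtain
$$|\hat\chi(\zeta)|\le Ce^{-p\nu}(pkH/d)^2\le C(2k)^{-7\nu}(pkH/d)^2.$$
Integration over $\Gamma$ now gives
$$|\widehat{\chi f}(t)|\le Ck^{-2}\operatorname{dist}(t,Z)^{-2}\sup_{[-2,2]}|f|\qquad(t\notin B).$$
The integral of $\operatorname{dist}(t,Z)^{-2}$ over $B^c$ is at most $2k$. ∎

We use Theorem 1.1 of Brugiapaglia, Dirksen, Jung and Rauhut [20] in the following form. For each $\varepsilon>0$ there is a constant $C_\varepsilon$ with this property. Let $V_1,\dots,V_M$ be independent copies of a random vector $V\in\mathbb C^{N'}$ with $\|V\|_\infty\le1$. Let $\mathcal T\subset\{b:\|b\|_1\le\sqrt S\}$, where $S\ge2$. If $M\ge C_\varepsilon S\log^2S\,\log(eN')$, then with probability at least $1-2e^{-M/(C_\varepsilon S)}$,
$$\sup_{b\in\mathcal T}\Big|\frac1M\sum_m|\langle b,V_m\rangle|^2-\mathbb E|\langle b,V\rangle|^2\Big|\le\varepsilon\Big(1+\sup_{b\in\mathcal T}\mathbb E|\langle b,V\rangle|^2\Big).\tag{B.2}$$

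**Lemma B.2.** Let $k\ge2$ and $M\ge Ck\log^4k\,\log(k+n)$. Let $\xi_1,\dots,\xi_M$ be independent and uniform on $(0,10\pi)$. With probability at least $1-2\exp(-M/(Ck\log^2k))$, every even function $f$ that is a sum of at most $k$ exponentials with frequencies in $[-n,n]$ satisfies
$$\frac1M\sum_m|f(\xi_m)|^2\ge\frac1{80\pi}\int_{-8\pi}^{8\pi}|f|^2.$$

*Proof.* We may assume that $k$ exceeds a large absolute constant. Normalize $f$ so that
$$\mathbb E|(\chi f)(\xi_1)|^2=\frac1{20\pi}\int|\chi f|^2=1.$$
Then $\|\widehat{\chi f}\|_{L^2}^2=10$. The finite number $W=\|\widehat{\chi f}\|_{L^1}$ bounds $|f|$ on $[-2,2]$. Lemma B.1 and the Cauchy–Schwarz inequality give $W\le\sqrt{40Dk}+CW/k$. Hence $W\le C\sqrt k\log k$.

In the inversion formula for $\chi f$, discard $B^c$ and round each remaining frequency to $k^{-1}\mathbb Z$. The resulting function $g$ satisfies $|g-\chi f|\le CW/k\le0.1$ on $(0,10\pi)$, so $0.81\le\mathbb E|g(\xi_1)|^2\le1.21$. It is a combination of the fixed exponentials $e^{il\xi/k}$, $|l|\le k(n+Dk+1)$, with coefficients of $l_1$ norm at most $W$.

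Apply (B.2) to the set of all coefficient vectors obtained in this way, with $S=Ck\log^2k$ and $\varepsilon=0.07$. The empirical mean of $|g|^2$ is then at least $0.64$. So the empirical mean of $|f|^2\ge|\chi f|^2$ is at least $0.7^2>1/4$. Since $\chi=1$ on $[-8\pi,8\pi]$, the lemma follows. ∎

## Appendix C. Proof of Euclidean Stability (Theorem 3.3)

We keep the notation of Appendix A. We may take $s=|T|\ge1$, since this only decreases $\Lambda$. By Theorem 3.2, $\eta=\|z-x\|_{\rm low}\le C\tau$. Each smallness requirement below follows from $C_0\Lambda\tau\le\mu$ when $C_0$ is large. In particular, $L\eta\le\mu/4$.

**Step 1: $z$ is almost $s$-sparse.** Let $z'$ retain the $s$ largest entries of $z$ in modulus, and put $\varrho=\|z-z'\|_1$. For $\theta>0$, put $\Delta(\theta)=\Phi_\theta(z)-\Phi_\theta(x)$, $K=\{i:|z_i|>\theta\}$ and $k=|K|$.

If $k\ge s$, then $\Delta(\theta)\ge\min(\varrho,\theta)$. If $k<s$, Lemma 2.1 gives
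$$\Phi_\theta(z)\ge k\theta+\|x_{T'}\|_1-L\sqrt{s-k}\,\eta.$$
In this case $\Delta(\theta)\ge-L\sqrt s\,\eta$. If also $\theta\le\mu/2$, then $\Delta(\theta)\ge(s-k)(\mu-\theta-L\eta)\ge\theta/2$.

Since $P_a(z)\le P_a(x)$, formula (2.1) yields
$$\int_0^{\mu/2}\frac{2\min(\varrho,\theta/2)}{(a+\theta)^3}\,d\theta\le\frac{L\sqrt s\,\eta}{(a+\mu/2)^2}.$$
Let $m=a\mu/(2a+\mu)\le\min(a,\mu/2)$. Restricting the integral to $[m/2,m]$ gives
$$\min(\varrho,m/4)\le32L\,\frac{a\sqrt s\,\eta}{\mu^2}\,m.$$
The right side is less than $m/4$, so $\varrho\le C\Lambda\tau$. Since $\|e_i\|_{\rm low}\le1$, we also have
$$\eta':=\|z'-x\|_{\rm low}\le C\Lambda\tau.$$

**Step 2: locating the spikes.** We use a matrix pencil, as in spectral estimation [21]. For $p\in X$, let $x_p$ be the mass of $\sigma_x$ at $p$, and put
$$\phi_p=Q_{e_p,0},\qquad\psi_p=Q_{0,e_p},\qquad\ell_p(t)=\frac{\psi_p(t)}{t-p}.$$
The function $\ell_p$ equals $1$ at $p$ and $0$ at the other nodes. By (A.1) and the Paley–Wiener theorem, $\|\ell_p\|_{L^2}\le C$ and its spectrum lies in $[-4\pi,4\pi]$.

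With $\sigma=\sigma_{z'-x}$, define
$$E_{pq}=\int\ell_p\phi_q\,d\sigma,\qquad E'_{pq}=\int\psi_p\phi_q\,d\sigma,\qquad\varepsilon_p=\sum_q|E'_{pq}|.$$
By (A.2), every signed sum of the $\phi_q$ is bounded by $1$. Hence (A.3) gives $\sum_q|E_{pq}|\le C\eta'\le\mu/2$. In the same way, for $\|b\|_2=1$,
$$\sum_pb_p\varepsilon_p\le C\eta'\Big\|\sum_p|b_p||\psi_p|\Big\|_{L^2}\le C\eta'.$$
The last inequality uses Cauchy–Schwarz and the bounds $\sum_p|\psi_p|\le C$ and $\|\psi_p\|_{L^1}\le C$, which follow from (A.1). Thus $\|\varepsilon\|_2\le C\eta'$.

For $\zeta\in\mathbb C$, consider the $2s\times2s$ matrix
$$W(\zeta)=\Big(\int(t-\zeta)\ell_p\phi_q\,d\sigma_{z'}\Big)_{p,q}=\operatorname{diag}(p-\zeta)\big(\operatorname{diag}(x_p)+E\big)+E'.$$
It is strictly diagonally dominant outside the discs $|\zeta-p|\le2\varepsilon_p/|x_p|$. Their radii are at most $C\eta'/\mu\le1/4$, so they are disjoint. This remains true when $E$ and $E'$ are multiplied by any number in $[0,1]$, and the determinant has degree $2s$ throughout. By continuity of the roots, each disc contains exactly one root of $\det W$.

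On the other hand, $\sigma_{z'}$ has at most $2s$ atoms $v$, with masses $m_v$, and
$$W(\zeta)=(\ell_p(v))_{p,v}\,\operatorname{diag}\big(m_v(v-\zeta)\big)\,(\phi_q(v))_{v,q}.$$
Since $\det W\not\equiv0$, there are exactly $2s$ atoms, and they are the roots of $\det W$. Label them $v_p$, with masses $z_p$. Then
$$|x_p|\,|v_p-p|\le2\varepsilon_p.\tag{C.1}$$

**Step 3: the amplitudes.** Write $\mathbf x=(x_p)$, $\mathbf z=(z_p)$ and $Y_{pq}=\phi_p(v_q)-\phi_p(q)$. By (A.1), the decay of the kernels and Schur's test,
$$\sum_q\sup_{|t-q|\le1/4}|Q'_{c,0}(t)|^2\le C\|c\|_2^2.$$
Since $\langle c,Yb\rangle=\sum_qb_q\big(Q_{c,0}(v_q)-Q_{c,0}(q)\big)$, we obtain $\|Yb\|_2^2\le C\sum_qb_q^2|v_q-q|^2$. By (C.1), the operator norm of $Y$ is at most $1/2$, and $\|Y\mathbf x\|_2\le C\eta'$.

By (A.1) and (A.3), the vector
$$\Big(\int\phi_p\,d\sigma\Big)_p=(I+Y)(\mathbf z-\mathbf x)+Y\mathbf x$$
has norm at most $C\eta'$. Hence $\|\mathbf z-\mathbf x\|_2\le C\eta'$, and
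$$\|z-x\|_2\le\varrho+C\eta'+2\Big(\sum_{v_p\ne p}x_p^2\Big)^{1/2}.$$
If $v_p\ne p$, then $|v_p-p|\ge1/(5F)$, and (C.1) gives $|x_p|\le10F\varepsilon_p$. The last term is therefore at most $CF\Lambda\tau$, which proves the first bound.

If $C_0F\Lambda\tau\le\mu$, then $10F\varepsilon_p<\mu$ for all $p$. So $v_p=p$ for all $p$ and the last term vanishes, which proves the second bound. ∎
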